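# Social Influence Maximization in Hypergraph with Cohesive Crowds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the hypergraph independent cascade model of Zhu et al., a crowd influences a user only after all of its members are active. The objective is not submodular, and the known sandwich guarantee depends on the instance. We ask what changes when the members of a crowd also influence one another. Suppose every crowd has at least $h$ members, each of whom activates each other member with probability at least $r$. We show that, for large $h$, approximability changes at $r=\Theta(\log h/h)$. If $r\ge 10\ln h/h$, a suitably coupled union of single-seed cascades recovers a $1-e^{-rh/20}$ fraction of the expected influence of every seed set. This gives a randomized polynomial-time algorithm with ratio $(1-1/e)(1-h^{-1/2})-\epsilon$. The network may have cycles, and the number, strength and overlap of its crowds are unrestricted. If $r\le(\ln h-0.33)/h$, approximation within $n^{1-\epsilon}$ is NP-hard. When distinct crowds share at most one user, a constant ratio is already possible at $r=(\ln h+0.37)/h$. Submodularity, by contrast, is guaranteed only for $r\ge1/2$.

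**Index Terms**—Influence maximization, hypergraph, crowd influence, sandwich approximation, percolation

## 1 Introduction

Influence maximization asks for $k$ seed users whose cascade is as large as possible in expectation. Zhu, Zhu, Ghosh, Wu and Yuan [1] added crowd influence to this problem. A hyperedge $(H,v)$ gets one chance to activate $v$ once every node of $H$ is active. They call the result the Social Influence Maximization Problem in Hypergraph (SIMPH), and they enclose its objective between two submodular bounds. The upper bound splits every hyperedge into normal edges. The lower bound keeps a hyperedge only when its head nodes have a common parent.

That lower bound suggests that a crowd is harmless when one source can assemble it. A crowd of colleagues or coauthors has another way to be assembled: its members influence one another. How much of this internal influence makes SIMPH approximable?

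An example shows the difficulty. Take a chain of $L$ disjoint crowds, each with a hyperedge of probability 1 to one member of the next. The last crowd leads to almost all $n$ users. If one member activates its whole crowd with fixed probability $\pi\in(0,1)$, a seed in the first crowd reaches the end with probability $\pi^L$. Deleting the hyperedges gives 0, and splitting them gives 1. When $\pi^L\approx n^{-1/2}$, both estimates of the influence are wrong by a factor $n^{1/2-o(1)}$, however close $\pi$ is to 1. Rare failures therefore cannot be ignored. We keep them, and prove that cooperation between different seeds can be ignored instead.

### 1.1 Related Works

Kempe et al. [2] obtained ratio $1-1/e-\epsilon$ for the independent cascade (IC) model. This is optimal by the hardness of maximum coverage [3]. Mossel and Roch [4] extended the guarantee to networks whose local activation functions are all submodular. Their theorem does not apply here, since the local function of a tail may be a pure conjunction.

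Outside submodularity, the sandwich method [5], [1] gives a ratio that depends on the data. Li et al. [6] give a ratio that decays exponentially with the number of nonsubmodular nodes. They, and Schoenebeck and Tao [7], also prove polynomial inapproximability for local functions that are nearly submodular. Crowds that are cliques of the network appear in simplicial contagion [8]. To our knowledge, their internal edges have not been used to obtain an approximation guarantee for SIMPH.

Several ideas in our proofs come from elsewhere. Amplifying an imperfect AND gate is the method of [6], [7]. We use a narrow gadget in the spirit of von Neumann [9] to reach the exponent $1-\epsilon$. Growing a cascade in phases under a negative coupling goes back to [4]. We count cuts by bounding their percolation probabilities from below, as Easo, Severo and Tassion do [10]. Our summability condition on cuts has the form used by Kotecký and Preiss [11].

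### 1.2 Contributions

Call a hypergraph $(h,r)$-cohesive if its crowds have at least $h$ members, with mutual influence at least $r$. For sufficiently large $h$ we prove the following.

1) For $r\ge10\ln h/h$, the objective lies between a coverage function and $(1-e^{-rh/20})^{-1}$ times that function (Theorem 4.1). This gives a ratio tending to the optimal $1-1/e$, with no bound on degrees or overlaps (Theorem 5.1).
2) For $r\le(\ln h-0.33)/h$, SIMPH is NP-hard to approximate within $n^{1-\epsilon}$, even with disjoint crowds (Theorem 3.1).
3) If distinct crowds share at most one node, the transition lies between $(\ln h-0.33)/h$ and $(\ln h+0.37)/h$ (Theorems 3.1 and 5.1).

For every $h\ge2$, submodularity is guaranteed exactly when $r\ge1/2$ (Theorem 3.2). For $h=2$, this is also the exact threshold of approximability.

Section 2 gives the model, and Section 3 treats hardness and submodularity. Section 4 proves the bounds, Section 5 gives the algorithm, and Section 6 concludes.

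**TABLE 1. Frequently Used Notation**

| Notation | Description |
|---|---|
| $n$, $k$ | numbers of nodes and seeds |
| $A(S)$, $\sigma(S)$ | final active set and its expected size |
| $h$, $r$ | lower bounds on crowd size and mutual influence |
| $\mathcal T_u$ | pairs of nodes inside a crowd that contains $u$ |
| $G(h,r)$ | random graph on $h$ nodes with edge probability $r$ |
| $\sigma_1(S)$ | expected size of the union of single-seed cascades |

## 2 Problem Formulation

### 2.1 Independent Cascade Model

Let $G=(V,E,P)$ be a directed hypergraph. Each edge $(H,v)$ has a nonempty head $H$ and is *live* independently with probability $P_{(H,v)}$. It is a *normal edge* if $|H|=1$. The final active set $A(S)$ is the smallest superset of $S$ that contains $v$ whenever it contains the head of a live edge $(H,v)$. SIMPH asks to maximize $\sigma(S)=\mathbb E|A(S)|$ subject to $|S|\le k$, where $k\ge1$.

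### 2.2 Cohesive Crowds

**Definition 2.1.** A *crowd* is a head with at least two nodes. A *tie* is an unordered pair of nodes in a common crowd. For $0<r<1$, the hypergraph is *$(h,r)$-cohesive* if every crowd has at least $h$ nodes and every tie carries normal edges of probability at least $r$ in both directions.

No edge from an individual member to the tail is required, and one crowd may be the head of many hyperedges.

Split each normal edge on a tie into two independent parallel edges, one of which has probability exactly $r$. Each tie then has two *tie coins* of bias $r$, one per direction. Everything else is called a *non-tie edge*.

**Lemma 2.1.** *Couple the two coins of each tie in any way that preserves their marginals, independently over ties. For every $S$, the law of $A(S)$ is unchanged.*

**Proof.** Run the cascade one edge at a time, examining the coin from $x$ to $y$ only when $x$ is active and $y$ is not. At most one coin of each tie is ever examined. □

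We also use Harris's inequality [12]: for increasing events of independent Bernoulli variables, the probability of their intersection is at least the product of their probabilities.

## 3 Properties of Influence Maximization with Cohesive Crowds

Consider a clique of $h$ nodes with all edge probabilities $r$. Let $\phi(j)$ be the probability that $j$ given members activate the whole clique.

### 3.1 Hardness Results

**Theorem 3.1.** *Fix $h\ge2$, a rational $r\in(0,1)$ and $\epsilon\in(0,1)$. Suppose $\phi(j)+\phi(h-j)<1$ for some $1\le j<h$. Then SIMPH on $(h,r)$-cohesive hypergraphs with pairwise disjoint crowds is NP-hard to approximate within $n^{1-\epsilon}$. The hypothesis holds for $h=2$ and $r<1/2$, and for large $h$ and $r\le(\ln h-0.33)/h$.*

**Proof.** Put $a=\phi(j)$ and $b=\phi(h-j)$. A *gate* consists of a new clique and a hyperedge of probability 1 from it to a new output node. Its left input has edges of probability 1 to $j$ members, and its right input to the other members. The output is active with probability $0,a,b,1$ when neither input, only the left, only the right, or both are active.

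*A reliable AND gadget.* Take $L$ layers of $W$ gates, indexed cyclically. Every gate of the first layer reads the two inputs of the gadget. Gate $i$ of a later layer reads outputs $i$ and $i+1$ of the previous layer. One node of the last layer is the output of the gadget. It is correct when both inputs are active or neither is.

Suppose exactly one input is active, and let $I_\ell$ count the inactive outputs in layer $\ell$. The values $0$ and $W$ are absorbing. Otherwise, each maximal inactive run contributes an independent increment $\xi\in\{-1,0,1\}$ to $I_{\ell+1}-I_\ell$, where
$$\Pr[\xi=-1]=ab,\qquad \Pr[\xi=1]=(1-a)(1-b).$$
Let $\gamma=ab/((1-a)(1-b))<1$. Then $\mathbb E\gamma^\xi=1$, and $\kappa=\mathbb E\gamma^{\xi/2}<1$ by strict concavity. Writing $a'=\max(a,b)$, we get
$$\Pr[I_L=0]\le\mathbb E\gamma^{I_1}\le\big(a'+(1-a')\gamma\big)^W,\qquad \Pr[0<I_L<W]\le\gamma^{-W/2}\kappa^{L-1}.$$
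For $L$ a suitable multiple of $W$, the gadget has $O(W^2)$ nodes and errs with probability $e^{-\Omega(W)}$. A *circuit* is a chain of gadgets computing the AND of several inputs.

*The reduction.* Take a Vertex Cover instance with $n_0$ vertices, at least two edges and budget $k\le n_0$. Make a node for each vertex and each edge, and let vertices activate their edges with probability 1. Place a group of $k+1$ circuits at each position of a complete binary tree of depth $J=\lceil(10/\epsilon)\log_2n_0\rceil$. Each root circuit reads all edge nodes. Every other circuit reads the $k+1$ outputs of its parent group.

There are $n=O(2^Jn_0^3W^2)$ nodes. Choose $W=O(\log n_0)$ so that each gadget errs with probability at most $n^{-2}$. A gadget's inputs are independent of its own coins. Hence, with probability at least $1-1/n$, no gadget without a seed errs.

A vertex cover of size $k$ activates at least $2^J$ nodes. If there is none, every set of $k$ seeds leaves an edge node inactive. Consider any seed set that does so, and suppose no seedless gadget errs. Every group has a seedless circuit. By induction down the tree, every seedless circuit therefore has an inactive output. Active circuit nodes lie only in the root group, in seeded circuits, or in child groups of seeded circuits. These are $O(k^2)$ circuits, so the expected influence is $O(n_0^4W^2)$. Since $2^{\epsilon J}\ge n_0^{10}$, the gap exceeds $n^{1-\epsilon}$ for large $n_0$.

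*The two special cases.* For $h=2$ we have $a=b=r$. In general, every unseeded member needs a live incoming edge, so
$$\phi(j)\le\big(1-(1-r)^{h-1}\big)^{h-j}.$$
Taking $j=\lfloor h/2\rfloor$, it suffices that $\lfloor h/2\rfloor(1-r)^{h-1}>\ln2$. The left side decreases in $r$, and at $r=(\ln h-0.33)/h$ it tends to $e^{0.33}/2>\ln2$. □

### 3.2 Modularity of Objective Function

**Theorem 3.2.** *Let $h\ge2$. If $r\ge1/2$, the tie coins of every $(h,r)$-cohesive hypergraph can be coupled so that $A(S)=\bigcup_{s\in S}A(\{s\})$ always holds. In particular, $\sigma$ is submodular. If $r<1/2$, it need not be submodular.*

**Proof.** For $r\ge1/2$, couple the two coins so that at least one is live. Each crowd then contains a live tournament, so one of its members activates all the others. Replacing each live hyperedge by a normal edge from that member changes no final active set.

For $r<1/2$, put $Q=(1-r)^{h-2}$. Then $1-\phi(h-1)=Q(1-r)$ and $1-\phi(h-2)=Q^2+2Q(1-Q)(1-r)$. Hence
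$$\phi(h)-2\phi(h-1)+\phi(h-2)=Q^2(1-2r)>0.$$
A single crowd with sufficiently many tails of probability 1 therefore violates submodularity. □

## 4 Lower Bound and Upper Bound

### 4.1 The Lower Bound

Throughout this section the two coins of each tie are equal. Thus each tie is *open* in both directions with probability $r$, and otherwise *closed*. By Lemma 2.1 this preserves $\sigma$. Using the same live hypergraph for all seeds, define
$$\sigma_1(S)=\mathbb E\Big|\bigcup_{s\in S}A(\{s\})\Big|.$$
This is an average of coverage functions, and $\sigma_1\le\sigma$. It keeps every use of a crowd that a single seed can assemble.

**Theorem 4.1.** *There is an absolute constant $h_0$ with the following property. If $h\ge h_0$ and $r\ge10\ln h/h$, then every $(h,r)$-cohesive hypergraph and every seed set $S$ satisfy*
$$\sigma_1(S)\le\sigma(S)\le\frac{\sigma_1(S)}{1-e^{-rh/20}}.$$

The proof runs the seeds one after another. When a seed is stopped by a cut of closed ties, we open that cut for all later seeds. We pay for this by occasionally closing, for the later seeds, a cut that the current seed has crossed. Because crowds overlap, we first need a notion of cut that can be changed locally and counted without reference to degrees.

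### 4.2 Walls

For a node $u$, let $\mathcal T_u$ be the graph formed by all ties of the crowds containing $u$.

**Definition 4.1.** A set $B$ of ties is a *barrier* if no cycle in any $\mathcal T_u$ has exactly one tie in $B$. Two ties are *adjacent* if they lie in a common crowd. *Components* of a set of ties are taken under this adjacency. A *wall* is a nonempty barrier with one component.

**Lemma 4.1.**

*(a) A union of barriers is a barrier.*

*(b) If a barrier contains a tie of a crowd $H$, its ties in $H$ form a complete multipartite graph on $H$ with at least two parts. Two barriers that both contain ties of $H$ intersect.*

*(c) Every component of a barrier is a wall.*

**Proof.** Part (a) is immediate. For (b), the condition on triangles shows that being equal, or joined by a tie outside the barrier, is an equivalence relation on $H$. Given two barriers, the first is a connected spanning graph on $H$. It therefore has a tie between different parts of the second.

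For (c), let $\Gamma$ be a component of $B$. Suppose a cycle in $\mathcal T_u$ has exactly one tie $xy$ in $\Gamma$. Put $F_u=\{z:uz\in\Gamma\}$. Some crowd contains $u,x,y$, so by (b) we may assume $x\in F_u$.

Follow the rest of the cycle from $x$. Suppose its next tie is $zz'$, with $z\in F_u$. Some crowd contains $u,z,z'$, so $zz'\in B$ would imply $zz'\in\Gamma$. Thus $zz'\notin B$, and (b) gives $z'\in F_u$. By induction $xy$ is the only tie of the cycle in $B$, a contradiction. □

By (b), a wall is a connected graph with at least $h-1$ ties, and disjoint barriers have no adjacent ties. Consequently, the barriers having a given wall $\Gamma$ as a component are exactly the sets $B\cup\Gamma$, where $B$ is a barrier disjoint from $\Gamma$. Their other components are those of $B$.

Let $\mathsf B$ be the largest barrier consisting of closed ties. It exists by (a). Call a tie *sound* if it is outside $\mathsf B$. We use three facts.

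- **(S1)** Open ties are sound, and opening more ties preserves soundness.
- **(S2)** A tie of $\mathcal T_u$ is sound if its ends are joined by a sound path in $\mathcal T_u$.
- **(S3)** The ends of a sound tie are joined by an open path.

The first two follow from the definitions. For (S3), the ties joining different open clusters form a barrier of closed ties. By (S1) and (S3), using all sound ties in place of the open ties changes no final active set.

Put $r_0=3\ln h/h$ and $d=\lceil h/2\rceil$. Let $\delta$ be the probability that two given nodes of $G(d,r_0)$ are disconnected. In that event one of them lies in a cluster of size at most $d/2$, so
$$\delta\le2\sum_{j\le d/2}\binom{d-1}{j-1}(1-r_0)^{j(d-j)}\le\frac2d\sum_{j\le d/2}j\Big(\frac{ed}{j}e^{-r_0(d-j)}\Big)^j=o(1/h).\tag{1}$$
Indeed, $r_0d\ge1.5\ln d$. The bracket is therefore at most $ed^{-0.35}$ for $j\le d/10$, and at most $10ed^{-0.75}$ otherwise. The same $\delta$ bounds the disconnection probability in larger or denser random graphs.

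**Lemma 4.2.** *Let $h$ be large and $r\ge r_0$. For every barrier $B$ and every wall $\Gamma$ disjoint from it,*
$$\Pr[\mathsf B=B\cup\Gamma]\le e^{-(r-1/h)|\Gamma|}\Pr[\mathsf B=B].$$

**Proof.** Condition on states of the ties outside $\Gamma$ for which $\mathsf B=B\cup\Gamma$ is possible. This event then occurs exactly when $\Gamma$ is closed, with probability $(1-r)^{|\Gamma|}$. For every state of $\Gamma$ we have $B\subseteq\mathsf B\subseteq B\cup\Gamma$.

For each $t\in\Gamma$, choose a crowd containing $t$. Its ties outside $\Gamma$ are outside $B$ by Lemma 4.1(b), so they are sound. By (S2), $t$ is sound if its ends are joined within the crowd by these ties and the open ties of $\Gamma$. This is an increasing event of probability at least $1-\delta$. Harris's inequality shows that $\mathsf B=B$ with conditional probability at least $(1-\delta)^{|\Gamma|}\ge e^{-|\Gamma|/h}$. Average over the conditioning. □

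**Lemma 4.3.** *For large $h$, a given tie lies in at most $h^{7m/h}$ walls of size $m$.*

**Proof.** For this proof only, open ties with probability $r_0$. Fix a wall $\Gamma$ of size $m$. Let $\partial\Gamma$ consist of the ties outside $\Gamma$ that are adjacent to it. If $\Gamma$ is closed and all of $\partial\Gamma$ is sound, then $\Gamma$ is a component of $\mathsf B$. We bound the probability of this event from below.

For $t\in\partial\Gamma$, fix a crowd $H_t$ containing $t$ and a tie of $\Gamma$. Let $C_t$ be the part of $H_t$ containing $t$, in the partition that Lemma 4.1(b) gives for $\Gamma$. For every $u\in H_t\setminus C_t$, the tie $t$ belongs to $\mathcal T_u$ and has both ends in $F_u=\{z:uz\in\Gamma\}$.

Start with an empty forest on each $F_u$, and scan $\partial\Gamma$. Skip $t$ if its ends are already joined in the forest of some $u\in H_t\setminus C_t$. Otherwise *select* $t$ and add it to all of those forests. By (S2), if the selected ties are sound, then so is all of $\partial\Gamma$.

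The forests have at most $\sum_u|F_u|=2m$ edges in total, so at most $2m$ ties are selected. A selected tie with $|C_t|\le h/2$ enters at least $h/2$ forests, so there are at most $4m/h$ such ties. Require these to be open. For every other selected tie, require an open path between its ends inside $C_t$.

These increasing events make all selected ties sound and involve no tie of $\Gamma$. By Harris's inequality and (1),
$$\Pr[\Gamma\text{ is a component of }\mathsf B]\ge\big((1-r_0)(1-\delta)^2r_0^{4/h}\big)^m\ge h^{-7m/h}.$$
The last step holds because the logarithm of the bracket is $(-7\ln h+4\ln(3\ln h)+o(1))/h$. For distinct walls through a given tie, the events on the left are disjoint. □

Put $q_\Gamma=h^{-9|\Gamma|/h}$. For large $h$ and every tie $t$, Lemma 4.3 gives
$$\sum_{\Gamma\ni t}q_\Gamma\le\sum_{m\ge h-1}h^{-2m/h}=\frac{1+o(1)}{2h\ln h}\le\frac1{2h}.\tag{2}$$

### 4.3 The Upper Bound

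Assume the hypotheses of Theorem 4.1 and put $\rho=e^{-rh/20}$. Fix the states of all non-tie edges, a seed set $S=\{s_1,\dots,s_k\}$ and a target $v$. For a set $B$ of ties, let $A_B(\cdot)$ be the final active set when exactly the ties outside $B$ are usable. Thus $A=A_{\mathsf B}$.

Algorithm 1 gives each seed $s_i$ its own set $\mathsf B_i$ of blocked ties. It is used only in the analysis, and it never changes $\mathsf B$.

**Algorithm 1. Exchange Procedure**

Initially $\mathsf B_i=\mathsf B$ for every $i$, and all ties are *unsettled*. Run phases $i=1,\dots,k$. During phase $i$, let $K_i$ be the set that $s_i$ activates using the live non-tie edges and the currently settled ties outside $\mathsf B_i$. While some unsettled tie has an end in $K_i$, perform this step.

1. Take the first such tie $t$ in a fixed order. Let $\mathcal C$ be the family of walls through $t$ whose ties are all unsettled.
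2. If $t\in\mathsf B$, let $\Gamma$ be its component. *Repair* $\Gamma$: remove it from every $\mathsf B_j$ with $j>i$, and settle its ties.
3. If $t\notin\mathsf B$, choose at most one wall, giving probability $q_\Gamma$ to each $\Gamma\in\mathcal C$ disjoint from $\mathsf B$. If $\Gamma$ is chosen, *plant* it: add it to every $\mathsf B_j$ with $j>i$, and settle its ties. If none is chosen, the step is *idle* and settles only $t$.

The random choice is possible by (2). The *history* records the type of each step and the wall repaired or planted. The following properties hold by induction.

- On settled ties, the history determines $\mathsf B$ and every $\mathsf B_j$.
- On unsettled ties, every $\mathsf B_j$ agrees with $\mathsf B$.
- The settled ties in $\mathsf B$ are exactly the repaired components.

Hence the history determines the next $t$ and $\mathcal C$, and every repaired wall belongs to $\mathcal C$. When phase $i$ ends, all ties meeting $K_i$ are settled, so $K_i=A_{\mathsf B_i}(\{s_i\})$. Neither $K_i$ nor $\mathsf B_i$ changes afterwards.

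**Lemma 4.4.** *At the end, $A(S)\subseteq K_1\cup\dots\cup K_k$.*

**Proof.** A wall planted in phase $j$ is a connected graph that meets $K_j$ and avoids $\mathsf B_j$. All its nodes therefore end up in $K_j$.

We show that $\bigcup_iK_i$ is closed under the original cascade. This is clear for live normal non-tie edges. Let $xy\notin\mathsf B$ be a tie with $x\in K_i$. If $xy\notin\mathsf B_i$, then $y\in K_i$. Otherwise $xy$ was planted in an earlier phase $j$, and $y\in K_j$.

For hyperedges, it suffices to show that a crowd $H\subseteq\bigcup_iK_i$ lies in a single $K_i$. Let $j$ be the first index for which $K_j$ meets $H$, and suppose $H\not\subseteq K_j$. The ties between $H\cap K_j$ and $H\setminus K_j$ lie in $\mathsf B_j$ and are settled by the end of phase $j$. None was planted before phase $j$, by the choice of $j$. Thus they all lie in $\mathsf B$ and have been repaired, so every later seed can use them.

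These ties form a connected spanning graph on $H$. Some later $K_i$ meets $H$, and it therefore contains $H$. □

**Lemma 4.5.** *Before any step, let $\mu$ be the conditional law of $\mathsf B$ given the history. For $\Gamma\in\mathcal C$ and every barrier $B$ disjoint from $\Gamma$,*
$$\mu(B\cup\Gamma)\le\rho\,q_\Gamma\,\mu(B).\tag{3}$$

**Proof.** By Bayes' rule, $\mu(B)$ is proportional to $\Pr[\mathsf B=B]$ times one factor for each earlier step. A repair of $\Gamma'$ contributes $\mathbf 1[\Gamma'\text{ is a component of }B]$. A planting of $\Gamma'$ contributes $q_{\Gamma'}\mathbf 1[B\cap\Gamma'=\emptyset]$. Since $\Gamma'$ is settled and $\Gamma$ is unsettled, these factors are the same for $B$ and $B\cup\Gamma$.

An idle step with tie $t'$ and family $\mathcal C'$ contributes
$$\mathbf 1[t'\notin B]\Big(1-\sum_{\Gamma'\in\mathcal C':\ \Gamma'\cap B=\emptyset}q_{\Gamma'}\Big).$$
Replacing $B$ by $B\cup\Gamma$ preserves the indicator. The bracket is at least $1/2$, so it is multiplied by at most
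$$1+2\sum_{\Gamma'\in\mathcal C':\ \Gamma'\cap\Gamma\ne\emptyset}q_{\Gamma'}.$$
The families of different steps are disjoint, because each step settles a tie common to its whole family. By (2), the product of these ratios is at most
$$\exp\Big(2\sum_{t''\in\Gamma}\ \sum_{\Gamma'\ni t''}q_{\Gamma'}\Big)\le e^{|\Gamma|/h}.$$
Together with Lemma 4.2, this gives
$$\mu(B\cup\Gamma)\le\exp\Big(-\Big(r-\frac{9\ln h+2}{h}\Big)|\Gamma|\Big)\,q_\Gamma\,\mu(B).$$
Since $r\ge10\ln h/h$ and $|\Gamma|\ge h-1$, the exponential is at most $e^{-rh/20}$ for large $h$. □

**Proof of Theorem 4.1.** At any time in Algorithm 1, let
$$N=\big|\{j:\ v\in A_{\mathsf B_j}(\{s_j\})\}\big|.$$
We claim that no step decreases the expectation of $\rho^N$.

Condition on the history before a step of phase $i$, and write $\rho^N=c\,f(\mathsf B)\,g(\mathsf B)$. The constant $c$ accounts for the earlier seeds, whose cascades are known. The factor $f\in\{\rho,1\}$ accounts for $s_i$, and $g$ accounts for the later seeds. To evaluate $f$ or $g$ at a set $B$, use the history on settled ties and $B$ on unsettled ties. Blocking more ties cannot enlarge a cascade, so $g$ is nondecreasing.

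A repair replaces $g(\mathsf B)$ by $g(\mathsf B\setminus\Gamma)$, and a planting replaces it by $g(\mathsf B\cup\Gamma)$. Neither changes $c$ or $f(\mathsf B)$. Pair the repair of $\Gamma$ in $B\cup\Gamma$ with the planting of $\Gamma$ in $B$. The expected change is then
$$c\sum_{\Gamma\in\mathcal C}\ \sum_{B:\,B\cap\Gamma=\emptyset}\big[q_\Gamma\mu(B)f(B)-\mu(B\cup\Gamma)f(B\cup\Gamma)\big]\,\big[g(B\cup\Gamma)-g(B)\big],\tag{4}$$
where $B$ ranges over barriers. The first bracket is nonnegative by (3), since $\rho\le f\le1$. The second is nonnegative by monotonicity. This proves the claim.

Let $N_0$ and $N_1$ be the initial and final values of $N$. By Lemma 4.4, $v\in A(S)$ implies $N_1\ge1$. Therefore
$$\Pr[N_0=0]\le\mathbb E\rho^{N_0}\le\mathbb E\rho^{N_1}\le1-(1-\rho)\Pr[v\in A(S)].$$
The event $N_0\ge1$ says that $v\in\bigcup_{s\in S}A(\{s\})$. Averaging over the non-tie edges and summing over $v$ gives $\sigma_1(S)\ge(1-\rho)\sigma(S)$. □

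### 4.4 Crowds without Common Ties

When crowds share no ties, the same argument needs no counting of walls.

**Theorem 4.2.** *Consider an $(h,r)$-cohesive hypergraph, with any $h\ge2$, in which distinct crowds share at most one node. Suppose $G(|H|,r)$ is connected with probability at least $\pi\in(1/2,1)$ for every crowd $H$. Then $\sigma_1(S)\ge(2-1/\pi)\,\sigma(S)$ for all $S$.*

**Proof.** Every cycle of $\mathcal T_u$ now lies within one crowd. So the part $\mathsf B_H$ of $\mathsf B$ in a crowd $H$ consists of the ties joining different open clusters of $H$. These parts are independent, and $\pi_H=\Pr[\mathsf B_H=\emptyset]\ge\pi$. Put $\rho=(1-\pi)/\pi$.

Modify Algorithm 1 so that a step settles the whole crowd $H$ containing $t$, with $\mathcal C$ the family of all walls in $H$. If $\mathsf B_H\ne\emptyset$, repair it. Otherwise plant $\Gamma\in\mathcal C$ with probability
$$q_\Gamma=\frac{\Pr[\mathsf B_H=\Gamma]}{\rho\,\pi_H}.$$
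These probabilities sum to $(1-\pi_H)/(\rho\pi_H)\le1$.

The likelihood of the history involves only settled crowds, so independence gives (3) with equality. A planted wall spans $H$, so the proof of Lemma 4.4 is unchanged. Equation (4) and the argument after it give $\sigma_1\ge(1-\rho)\sigma$. □

## 5 Sandwich Approximation Algorithm

Our two bounds are proportional, so it suffices to maximize the lower one.

**Algorithm 2. Single-Seed Coverage**

*Input:* an $(h,r)$-cohesive hypergraph, $r$, $k$ and $\epsilon$.

1. Sample $M=\lceil4n^3/\epsilon^2\rceil$ independent live hypergraphs, making the two coins of each tie equal.
2. In each sample $j$, compute $A_j(\{s\})$ for every node $s$.
3. Choose $k$ seeds greedily for $\hat\sigma(S)=\frac1M\sum_j\big|\bigcup_{s\in S}A_j(\{s\})\big|$.

**Theorem 5.1.** *On $(h,r)$-cohesive hypergraphs, Algorithm 2 runs in time polynomial in the input size and $1/\epsilon$. With probability at least $1-2^{-n}$, its approximation ratio is at least $(1-1/e)\theta-\epsilon$, where:*

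*(a) $\theta=1-e^{-rh/20}\ge1-h^{-1/2}$, if $h\ge h_0$ and $r\ge10\ln h/h$;*

*(b) $\theta=2-1/\pi$, under the hypotheses of Theorem 4.2. In particular, $\theta$ is at least an absolute positive constant if distinct crowds share at most one node, $h$ is large and $r\ge(\ln h+0.37)/h$;*

*(c) $\theta=1$, if $r\ge1/2$ and Step 1 uses the coupling of Theorem 3.2 instead.*

**Proof.** In case (c), define $\sigma_1$ with the coupling used there. By Theorems 4.1, 4.2 and 3.2, we have $\theta\sigma\le\sigma_1\le\sigma$ in each case.

We may assume $n\ge2$. Hoeffding's inequality and a union bound give $|\hat\sigma(S)-\sigma_1(S)|\le\epsilon/2$ for all $S$, except with probability $2^{n+1}e^{-2n}\le2^{-n}$. Greedy achieves ratio $1-1/e$ for the monotone submodular function $\hat\sigma$ [13]. For its output $\hat S$ and an optimal seed set $S^*$,
$$\sigma(\hat S)\ge\sigma_1(\hat S)\ge(1-1/e)\sigma_1(S^*)-\epsilon\ge\big((1-1/e)\theta-\epsilon\big)\sigma(S^*),$$
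since $\sigma(S^*)\ge1$.

For the last claim in (b), the probability that $G(j,(\ln j+c)/j)$ is connected tends to $\exp(-e^{-c})$ as $j\to\infty$ [14]. At $c=0.37$ this limit exceeds $0.501$. The function $(\ln j+0.37)/j$ decreases for large $j$. Hence, for large $h$, we may take $\pi=0.501$ for all crowd sizes $j\ge h$. □

Hypergraphs without crowds are cohesive, so the constant $1-1/e$ is the best that can be approached, by [2], [3].

## 6 Conclusion

For crowds of at least $h$ users with $h$ large, mutual influence of order $\log h/h$ separates $n^{1-\epsilon}$-hardness from a nearly optimal approximation. This is far below the value $1/2$ needed to guarantee submodularity. For $r\ge10\ln h/h$, hyperedges may still carry almost all of the influence, but almost none of it requires two seeds to cooperate.

We have not optimized $h_0$ or the constant 10. It remains open whether 10 can be replaced by $1+o(1)$ under arbitrary overlaps, as it can when crowds share no ties. In that case the second-order term of the threshold is also open.
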